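# The Price of Truthfulness in Dynamic Resource Allocation under Long-Term Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner allocates a reusable resource for $T$ rounds under long-term cost constraints, and must learn its prices from the agents who later pay them. Existing mechanisms for this problem limit the size of agents' lies, provided that the agents are impatient. We determine the cost of removing the incentive to lie, at every level of patience. Let $H\le T$ bound the agents' effective horizons. If no agent may gain more than $\epsilon$ by misreporting, whatever they know about the distributions, then the minimax social welfare regret is
$$\widetilde\Theta\Big(\sqrt T+\frac{H}{1+\epsilon}\Big).$$
For *exact* truthfulness it is $\Theta(\sqrt T+H)$, with no logarithmic factors. Our exactly truthful mechanism offsets each change in future prices by an opposite change in an earlier price lottery. It allows private and heterogeneous discount factors, needs no smoothness, charges only winners, and never violates a constraint. Our lower bound uses statistically undetectable misreports, so it holds for every payment rule.

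## 1 Introduction

A cloud platform that shares GPUs under an energy budget rarely knows its users' demand in advance. Primal-dual methods learn shadow prices from the observed demand and achieve $\mathcal O(\sqrt T)$ regret over $T$ rounds (Balseiro et al., 2023). When the same users return in every round, however, today's report sets tomorrow's price, and users have a reason to lie.

Dai, Golrezaei, and Jaillet (2025) made these methods robust through lazy updates and randomized exploration. For a fixed common discount factor $\gamma<1$ and smooth costs, they obtain an equilibrium with $\widetilde{\mathcal O}(\sqrt T)$ regret, which suggests that incentives are almost free. Two limitations remain. First, their equilibrium is only nearly truthful, and its strategies may depend on everyone's distributions. Second, their bound (Theorem B.2 there) has a term of order $(1-\gamma)^{-2}$, so it says nothing about agents who plan $\sqrt T$ rounds ahead. This leaves a basic question:

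*Can a planner who learns from the agents make honesty optimal, and how much welfare does this cost?*

We answer the question in terms of the effective horizon $H=\min\{T,1/(1-\gamma)\}$.

First, exact truthfulness is achievable with regret $\mathcal O(\sqrt T+H)$. This may look impossible, because an agent's prices must depend on that agent's own reports. Our mechanism lets reports determine *when* each price is offered, but keeps the *discounted amount* of each price fixed. The agents care only about the latter, whereas welfare is mostly determined by the many late rounds. The construction also works for other objectives, including revenue.

Second, patience has an unavoidable price. If misreports may gain at most $\epsilon$, then regret plus constraint violation is $\Omega(H/(1+\epsilon))$ whenever this quantity is large compared with $\sqrt T$. Patience is known to limit revenue (Amin et al., 2013), but for welfare one might expect VCG payments to remove the difficulty. Our bound shows that no payments do.

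Third, a mechanism with rebates matches this bound for every $\epsilon$, up to logarithms. Thus exact truthfulness is free precisely when $H=\mathcal O(\sqrt T)$. For fully patient agents, regret $R\in[\sqrt T,o(T)]$ goes together with a gain from lying of $\widetilde\Theta(T/R)$. Further related work is discussed in Appendix A.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $(\cdot)_+$ for the coordinate-wise positive part. The constants $C,C_0,C_1,\dots$ and those in $\mathcal O(\cdot)$ depend only on $K$, $d$ and $\underline\rho$, defined below. A tilde also hides powers of $\log T$.

**Setup.** We follow the model of Dai et al. (2025), with $T$ rounds, $K$ agents, and a budget $T\rho$. Here $\rho\in(0,1]^d$ and $\underline\rho=\min_j\rho_j$.

### 2.1 Values, Costs, and Mechanisms

In round $t$, agent $i$ has a private value $v_{t,i}\in[0,1]$ and a public cost vector $c_{t,i}\in[0,1]^d$. The profiles $(v_t,c_t)$ are i.i.d. from a distribution $\mathcal P$ unknown to the planner. Atoms and correlation within a round are allowed.

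The agents submit reports $u_{t,i}\in[0,1]$. The planner then chooses a winner $i_t\in\{0\}\cup[K]$ and bounded payments $p_{t,i}$. Index $0$ means no allocation, and has zero value, report, and cost.

Agent $i$ has a private discount factor $\gamma_i\in(0,1]$ and maximizes $\mathbb E\sum_t\gamma_i^{t-1}(v_{t,i}\mathbb 1[i_t=i]-p_{t,i})$. Before round 1, the mechanism may ask for a declaration $\hat\gamma_i$ of this factor. An agent is *truthful* if $\hat\gamma_i=\gamma_i$ and $u_{t,i}=v_{t,i}$ for all $t$.

**Assumption 1** (Horizon Bound)**.** *Let $H(\gamma)=\min\{T,1/(1-\gamma)\}$. The planner knows an integer $H\le T$ with $H(\gamma_i)\le H$ for all $i$. Declarations must obey the same bound.*

The choice $H=T$ imposes no restriction. The choice $H=\lceil\sqrt T\rceil$ covers every fixed $\gamma<1$ once $T$ is large.

### 2.2 Truthfulness and Regret

**Definition 2** ($\epsilon$-Truthfulness)**.** *A mechanism is $\epsilon$-truthful if the following holds for every $\mathcal P$, all admissible discount factors, every agent $i$, and every round $s$. When the others are truthful, no strategy of $i$ that is truthful before round $s$ increases*
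$$\mathbb E\sum_{t\ge s}\gamma_i^{t-s}\big(v_{t,i}\mathbb 1[i_t=i]-p_{t,i}\big)$$
*by more than $\epsilon$ over truthful play. The strategy may depend on $\mathcal P$, and for $s=1$ it may also misdeclare $\gamma_i$.*

When $\epsilon=0$, truthfulness is an equilibrium whatever the agents know or believe about $\mathcal P$.

Let $\mathrm{OPT}$ be the largest total value of a hindsight allocation of cost at most $T\rho$. Under truthful play, the regret and the constraint violation are
$$\mathfrak R_T=\mathbb E\Big[\mathrm{OPT}-\sum_t v_{t,i_t}\Big],\qquad \mathfrak B_T=\mathbb E\Big\|\Big(\sum_t(c_{t,i_t}-\rho)\Big)_+\Big\|_1 .$$

### 2.3 Dual-Adjusted Auctions

For $\lambda\ge0$, the auction $\mathsf{Auc}(\lambda)$ selects an $i\in\{0\}\cup[K]$ maximizing $u_i-\lambda^\top c_i$, with ties broken by index. A winner $i\ne0$ pays
$$\theta_i=\lambda^\top c_i+\max_{j\in\{0\}\cup[K],\,j\ne i}(u_j-\lambda^\top c_j)\in[0,u_i].$$
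This is the auction of Dai et al., with the null option included. No report gives agent $i$ more than $(v_i-\theta_i)_+$, and the truthful report gives exactly that. The *solo auction* $\mathsf{Auc}_i(\lambda)$ implements the outcome only if $i$ wins, and otherwise allocates nothing.

Let $D(\lambda)=\mathbb E\max_i(v_i-\lambda^\top c_i)+\lambda^\top\rho$, where the maximum includes $i=0$, and let $V=\min_{\lambda\ge0}D(\lambda)\le1$. Weak duality gives $\mathbb E\,\mathrm{OPT}\le TV$. Every minimizer $\lambda^*$ satisfies $\rho^\top\lambda^*\le1$.

## 3 Truthful Primal-Dual Mechanisms

### 3.1 Exact Truthfulness

Replace $H$ by $\max\{H,\lceil\sqrt T\rceil\}$. Choose a large integer $C_0\ge4K$, and then a large $C_1$. If $T\le C_1H$, the mechanism never allocates. Otherwise every discount factor is at most $1-1/H$, and the mechanism has three components.

**A Fixed Calendar.** We form consecutive epochs $\mathcal E_1,\dots,\mathcal E_L$. An epoch that starts after $t$ rounds has length
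$$n_\ell=C_0H+\big\lfloor \underline\rho\,\min\{t,T-t\}/6\big\rfloor ,$$
and we stop when the next epoch does not fit.

For $3\le\ell\le L$, split the first $2KH$ rounds of $\mathcal E_{\ell-1}$ into $2K$ blocks of length $H$. Agent $i$'s *windows* $\mathcal W^1_{\ell,i}$ and $\mathcal W^2_{\ell,i}$ are the first $\lceil H^2/n_\ell\rceil$ rounds of blocks $2i-1$ and $2i$. The *standard rounds* $\mathcal S_\ell$ are the rounds of $\mathcal E_\ell$ that lie in no window. Let $W$ be $2H$ plus the total number of window rounds.

Let $\Lambda=[0,2/\underline\rho]^d$ and $\delta_\ell=(H/n_\ell)^2$. Fix a grid $\Lambda_\ell$ of $\Lambda$ with spacing at most $\delta_\ell$ and at most $(4/(\underline\rho\delta_\ell))^d$ points. Write $\omega_\ell$ for the uniform distribution on $\Lambda_\ell$.

**In-Kind Compensation.** The rounds in $\mathcal S_\ell$ use a learned lottery $\mu_\ell$ over $\Lambda_\ell$. Earlier, we add $\alpha_{\ell,i}\mu_\ell$ to agent $i$'s first window and subtract $\beta_{\ell,i}\mu_\ell$ from the second. With $Z(\mathcal I;\gamma)=\sum_{t\in\mathcal I}\gamma^{t-1}$, the net discounted weight of $\mu_\ell$ for agent $i$ is
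$$r_{\ell,i}(\gamma)=\alpha_{\ell,i}Z(\mathcal W^1_{\ell,i};\gamma)-\beta_{\ell,i}Z(\mathcal W^2_{\ell,i};\gamma)+Z(\mathcal S_\ell;\gamma).$$
Let $t_1<t_2<t_3$ be the mean rounds of these three sets under the weights $\hat\gamma_i^{t-1}$, so that $t_2=t_1+H$. Set
$$\alpha_{\ell,i}=\frac{Z(\mathcal S_\ell;\hat\gamma_i)}{Z(\mathcal W^1_{\ell,i};\hat\gamma_i)}\cdot\frac{t_3-t_2}{H},\qquad \beta_{\ell,i}=\frac{Z(\mathcal S_\ell;\hat\gamma_i)}{Z(\mathcal W^2_{\ell,i};\hat\gamma_i)}\cdot\frac{t_3-t_1}{H}. \tag{1}$$
Substitution shows that $r_{\ell,i}$ has a double zero:
$$r_{\ell,i}(\hat\gamma_i)=r_{\ell,i}'(\hat\gamma_i)=0. \tag{2}$$

**Eliciting Patience.** In the first $2H$ rounds the resource is given away. Declaring more patience trades early gifts for later ones, according to a quadratic scoring rule.

In Algorithm 1, a lottery of total mass less than one allocates nothing with the remaining probability.

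---

**Algorithm 1** Primal-Dual Mechanism with In-Kind Compensation

1. Collect the declarations and put $\hat y_i=\hat\gamma_i^H\le1/e$. Give agent $i$ the resource for free with probability $(1-\hat y_i^2)/K$ in each round $t\le H$, and with probability $2\hat y_i/K$ in each round $H<t\le2H$.
2. At the end of $\mathcal E_{\ell-2}$, for $3\le\ell\le L$, check whether every coordinate of the unspent budget is at least $n_{\ell-1}+n_\ell+W$. If so, compute $\mu_\ell$ by Algorithm 2. If not, let $\mu_\ell$ be the zero measure.
3. In each round of $\mathcal W^1_{\ell,i}$, run $\mathsf{Auc}_i(\lambda)$ with $\lambda\sim\alpha_{\ell,i}\mu_\ell$.
4. In each round of $\mathcal W^2_{\ell,i}$, run $\mathsf{Auc}_i(\lambda)$ with $\lambda\sim\omega_\ell-\beta_{\ell,i}\mu_\ell$.
5. In each round of $\mathcal S_\ell$, run $\mathsf{Auc}(\lambda)$ with $\lambda\sim\mu_\ell$.
6. In all other rounds, allocate nothing.

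**Algorithm 2** Dual Update Sub-Routine

1. Index the reports and costs of $\mathcal E_{\ell-2}$ by $j=1,\dots,n$, and set $\lambda_1=0$.
2. For each $j$, round $\lambda_j$ to a nearest $\tilde\lambda_j\in\Lambda_\ell$ and simulate $\mathsf{Auc}(\tilde\lambda_j)$ on sample $j$. Let $z_j$ be the resulting cost minus $\rho$, and let $\lambda_{j+1}$ be the projection of $\lambda_j+z_j/\sqrt n$ onto $\Lambda$.
3. Return the empirical distribution of $\tilde\lambda_1,\dots,\tilde\lambda_n$.

---

### 3.2 Approximate Truthfulness for Patient Agents

When gains of $\epsilon$ are tolerated, the planner need not sacrifice $H$ rounds. We may assume $H\ge\sqrt T\ge\epsilon$, by increasing $H$ and decreasing $\epsilon$. If $\epsilon<C_2(1+\ln T)$, we use Algorithm 1. Otherwise we use Algorithm 3 with
$$n=\min\{T,\lceil2H\ln T\rceil\},\qquad \tau=\frac{4d(1+\ln T)}{\epsilon},\qquad \zeta=\frac{4\tau}{\underline\rho^2},\qquad \rho'=(1-\zeta)\rho .$$
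We take $C_2$ large enough that $\zeta\le1/2$.

---

**Algorithm 3** Regularized Duals with Rebates

*Phase I (rounds $t\le n$).* Start from $Q_0=\lambda_1=0$.

1. Choose $i_t$ as in $\mathsf{Auc}(\lambda_t)$. Put $z_t=c_{t,i_t}-\rho'$, $Q_t=(Q_{t-1}+z_t)_+$, and $\lambda_{t+1}=Q_t/(\tau t)$.
2. Let $g_t(\lambda)=\frac\tau2\|\lambda\|_2^2-\lambda^\top z_t$ and $f_t=u_{t,i_t}+g_t(\lambda_t)$. Let $f_t^{-i}$ be the same quantity in a simulation of Phase I without agent $i$.
3. Charge every agent $p_{t,i}=u_{t,i}\mathbb 1[i_t=i]-f_t+f_t^{-i}$.

*Phase II (rounds $n<t\le T-C_3\sqrt{T\ln T}$).*

4. From round 1 onward, also simulate $\mathsf{Auc}(\lambda'_t)$ on the reports, where $\lambda'_t=Q'_{t-1}/\sqrt T$. Here $Q'_0=0$ and $Q'_t=(Q'_{t-1}+c'_t-\rho)_+$, with $c'_t$ the simulated cost.
5. In round $t$ of Phase II, run $\mathsf{Auc}(\lambda'_{t-n})$. Cancel the allocation and the payment if the budget $T\rho$ would be exceeded.

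Any remaining rounds are idle.

---

### 3.3 Main Results

**Theorem 3.1** (Exact Truthfulness)**.** *Algorithm 1 is $0$-truthful, with $\mathfrak R_T=\mathcal O(\sqrt T+H)$ and $\mathfrak B_T=0$. Only the winner pays, and the payment lies between zero and the winner's report. After a truthful declaration, truthful reporting is a best response to truthful opponents at every history.*

**Theorem 3.2** (Lower Bound)**.** *Let $K=d=1$. Fix any $\gamma\in(0,1]$ and any cost distribution on $[7/8,1]$, both known to the planner. Let costs be independent of values, and let $\rho=\mathbb E[c]/2$. Suppose that an $\epsilon$-truthful mechanism has $\mathfrak R_T+\mathfrak B_T\le R$ for every value distribution, where $R\ge\sqrt T$. Then*
$$R\ge10^{-6}\,\frac{H(\gamma)}{1+\epsilon}.$$

**Theorem 3.3** (Approximate Truthfulness)**.** *For every $\epsilon\ge0$, the mechanism of Section 3.2 is $\epsilon$-truthful, with $\mathfrak B_T=0$ and*
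$$\mathfrak R_T=\mathcal O\Big(\Big(\sqrt T+\frac H{1+\epsilon}\Big)\log^2T\Big).$$

With unit costs and $\rho=1/2$, for every large $T$ some three-point value distribution forces regret $\Omega(\sqrt T)$ on all feasible online policies (Arlotto and Gurvich, 2019, Lemma 1). Together with the three theorems, this gives the rates in the abstract.

The declaration is the only message that Algorithm 1 adds to the protocol of Dai et al. It is unnecessary if the discount factors are known, and indispensable otherwise.

**Proposition 3.4** (Declarations Are Necessary)**.** *Take the costs and budget of Theorem 3.2, with $T\ge2^{20}$. If a mechanism uses only value reports and is $0$-truthful for every $\gamma$ in some open interval, then $\mathfrak R_T+\mathfrak B_T>T/1024$ for some value distribution.*

Small changes to Algorithm 1 give three further guarantees.

**Corollary 3.5.**

*(i) If the planner knows the $\gamma_i$, there is a feasible mechanism with regret $\mathcal O(\sqrt T+H)$ in which truthfulness is the unique perfect Bayesian equilibrium, whatever the agents know about $\mathcal P$.*

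*(ii) Suppose that no bound $H$ is known, but large two-sided transfers are allowed in three rounds. Then one feasible mechanism is $0$-truthful for all $\gamma_i\in(0,1]$ and has regret $\mathcal O(\sqrt T+\max_iH(\gamma_i)\log T)$.*

*(iii) Without cost constraints, a $0$-truthful mechanism has revenue regret $\mathcal O(\sqrt{T\log T}+H)$ against the second-price auction with the best personalized lazy reserves for $\mathcal P$.*

## 4 Analysis Sketch of Theorems 3.1–3.3

Complete proofs are in Appendices B–D.

### 4.1 A Conserved Discounted Menu

In each round, agent $i$ faces a lottery $\nu_{t,i}$ over dual variables. The agent's truthful utility is linear in the *discounted menu* $\sum_t\gamma_i^{t-1}\nu_{t,i}$, with coefficients that depend on the unknown $\mathcal P$. By Eq. (2), this menu is the same for all sequences of reports. The planner therefore compensates the agent exactly without knowing the coefficients.

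Compensation is cheap because the windows come much earlier than the rounds they offset. The budget check also acts only through $\mu_\ell$, so it is compensated too. Finally, the double zero makes the gain from a false declaration quadratic in its error, and the gifts outweigh that gain.

### 4.2 Undetectable Misreports

A low-regret mechanism must serve moderate values more often when high values are rare. To exploit this, we place a uniform prior on a grid of value distributions. Each type generates reports from a mixture of its two neighbors. The overall law of the reports is unchanged, so all payments cancel.

Choosing one neighbor at the outset and imitating it would be too costly. Instead, the agent follows the Bayesian predictive distribution of the mixture. This has the same effect on the mechanism and needs much smaller lies.

### 4.3 Rebates and Regularization

In Phase I of Algorithm 3, each agent receives the regularized Lagrangian, minus a term that the agent cannot influence. Truthful play earns at least the saddle value in every round. No strategy exceeds that value in total by more than the regret of the dual updates, which is $\widetilde{\mathcal O}(1/\tau)$. Regularization costs $\mathcal O(\tau)$ welfare per round. After $\widetilde{\mathcal O}(H)$ rounds, delayed updates suffice.

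## 5 Conclusion and Future Directions

We have characterized the trade-off among welfare, truthfulness, and patience in constrained dynamic allocation. The bounds are tight up to constants for bounded $\epsilon$, and up to $\log^2T$ in general. Our lower bound concerns honest reporting of values. It does not rule out better equilibria in which agents communicate, or act on, knowledge of the distributions.

Two questions remain. Algorithm 3 uses payments of both signs, and we do not know whether they are needed. Algorithm 1 relies on stationarity, and it would be useful to know how much drift exact compensation can tolerate.

# Appendices

## A More Discussions on Related Work

**Learning from Impatient Agents.** Amin et al. (2013), Golrezaei et al. (2021), and Haghtalab et al. (2022) use discounting to limit misreports. We borrow delayed updates and random-price tests from this literature. For a buyer whose value never changes, Zuo (2026) obtains the tight revenue regret $\Theta(H)$. In that model a single report reveals everything, whereas our planner must learn a distribution.

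**Truthful Learning.** Huh and Kandasamy (2024) obtain exact truthfulness through differential privacy, even for adversarial types. They need discrete types and a positive minimum penalty for any lie. Their regret scales as $\sqrt{HT}$ and grows with the inverse of that penalty. Theorem 3.1 needs i.i.d. rounds, but allows continuous values and hard constraints, and is additive in $H$. Kanoria and Nazerzadeh (2021) and Yin et al. (2022) use the reports of other, similar agents to discipline an agent. Kandasamy et al. (2023) obtain approximate truthfulness when agents learn their own values.

**Dynamic Mechanism Design.** The efficient mechanisms of Bergemann and Välimäki (2010) and Athey and Segal (2013) use known distributions. The bank account mechanisms of Mirrokni et al. (2020) make expected stage utility independent of the account balance, again using distributional knowledge. Algorithm 1 instead fixes the discounted menu, which works for all distributions at once.

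**Techniques.** Algorithm 3 combines Groves (1973) payments, leave-one-out simulations (Parkes and Shneidman, 2004), and a regularized dual (Mahdavi et al., 2012). The principle that payments cannot deter undetectable deviations is due to Rochet (1987) and Rahman (2024). Our contribution to the lower bound is the predictive deviation and its quantitative analysis.

## B Exact Truthfulness: Proofs of Theorem 3.1 and Corollary 3.5

If $T\le C_1H$, never allocating satisfies Theorem 3.1. We assume from now on that $T>C_1H$ and $H\ge\sqrt T$.

### B.1 The Mechanism Is Well Defined

Consecutive epoch lengths satisfy $|n_{\ell+1}-n_\ell|\le n_\ell/6+1$, so they are within a factor of two. Fewer than $2C_0H$ rounds follow $\mathcal E_L$.

Epochs with length in $[x,2x)$ start within $12x/\underline\rho$ of an end of the horizon, and their starts are at least $x$ apart. Hence there are $\mathcal O(1)$ of them. Summing over dyadic ranges gives
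$$L=\mathcal O(\log T),\qquad \sum_\ell\sqrt{n_\ell}=\mathcal O(\sqrt T),\qquad \sum_\ell H^2/n_\ell=\mathcal O(H). \tag{3}$$
In particular $W=\mathcal O(H)$. We take $C_1$ so large that $W\le\underline\rho T$ and $L\ge3$.

**Lemma B.1.** *For large $C_0$, we have $0\le\alpha_{\ell,i}\le\beta_{\ell,i}\le1/|\Lambda_\ell|$. Hence all lotteries in Algorithm 1 are nonnegative and have mass at most one.*

*Proof.* The first two inequalities follow from Eq. (1). Let $x=n_\ell/H\ge C_0$, and suppose that $t_0$ rounds precede $\mathcal E_{\ell-1}$. Then
$$Z(\mathcal S_\ell;\hat\gamma_i)\le H\hat\gamma_i^{\,t_0+n_{\ell-1}},\qquad Z(\mathcal W^2_{\ell,i};\hat\gamma_i)\ge\frac Hx\,\hat\gamma_i^{\,t_0+2KH},\qquad t_3-t_1\le3xH .$$
Since $\hat\gamma_i^H\le1/e$, we get $\beta_{\ell,i}\le3x^2e^{2K-x/2}$. For large $C_0$, this is at most $(\underline\rho/(4x^2))^d\le1/|\Lambda_\ell|$. □

### B.2 Incentives

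**Lemma B.2** (Residual of a False Declaration)**.** *Let $y=\gamma_i^H$ and $\hat y=\hat\gamma_i^H$. For large $C_0$,*
$$\sum_\ell|r_{\ell,i}(\gamma_i)|\le\frac{Hy}{K}(y-\hat y)^2 .$$

*Proof.* Put $s_t=(t-1)/H$. As a function of $y\in(0,1/e]$, each $r_{\ell,i}$ has the form $\sum_tb_ty^{s_t}$ with $|b_t|\le1$. It has a double zero at $\hat y$, by Eq. (2). Different $\ell$ involve disjoint sets of rounds, all with $s_t\ge C_0$.

If $\hat y\ge2y$, we bound each term directly:
$$y^{s_t}\le y^3e^{3-s_t}\le y(y-\hat y)^2e^{3-s_t}.$$
If $\hat y<2y$, every point between $y$ and $\hat y$ is at most $\min\{2y,1/e\}$. At such points the second derivative of $y^{s_t}$ is at most $2ys_t^2e^{3-s_t}$, and we apply Taylor's theorem to $r_{\ell,i}$ at $\hat y$.

In both cases,
$$\sum_\ell|r_{\ell,i}(\gamma_i)|\le y(y-\hat y)^2\sum_{t>C_0H}s_t^2e^{3-s_t}\le Hy(y-\hat y)^2\sum_{j\ge C_0}j^2e^{3-j}.$$
The last sum is at most $1/K$ for large $C_0$. □

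**Lemma B.3** (Exact Truthfulness)**.** *Algorithm 1 has the incentive properties stated in Theorem 3.1.*

*Proof.* Fix $\mathcal P$ and agent $i$, and let the others be truthful. Put $\bar v=\mathbb Ev_i$ and $U(\lambda)=\mathbb E(v_i-\theta_i)_+\in[0,\bar v]$. Extend $U$ linearly to measures.

For $t>2H$, let $\nu_{t,i}$ be the lottery over $\lambda$ under which $i$ may win. It is zero in idle rounds and in other agents' windows. This lottery is determined before round $t$, and $(v_t,c_t)$ is a fresh sample. The agent's conditional expected utility in round $t$ is therefore at most $U(\nu_{t,i})$, with equality for a truthful report.

On every sample path,
$$\sum_{t>2H}\gamma_i^{t-1}\nu_{t,i}=\Omega+\sum_\ell r_{\ell,i}(\gamma_i)\,\mu_\ell,\qquad \Omega:=\sum_\ell Z(\mathcal W^2_{\ell,i};\gamma_i)\,\omega_\ell . \tag{4}$$
The measure $\Omega$ depends on no report or declaration. With $Z_0=Z([H];\gamma_i)\ge Hy$, the gifts are worth
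$$\frac{\bar vZ_0}K\big(1-\hat y^2+2y\hat y\big)=\frac{\bar vZ_0}K\big(1+y^2-(y-\hat y)^2\big).$$
Thus any strategy that declares $\hat\gamma_i$ earns at most
$$U(\Omega)+\frac{\bar vZ_0}K(1+y^2)+\bar v\Big[\sum_\ell|r_{\ell,i}(\gamma_i)|-\frac{Z_0}K(y-\hat y)^2\Big].$$
The bracket is nonpositive by Lemma B.2. Truthful play earns exactly the first two terms.

Now suppose that $\hat\gamma_i=\gamma_i$, and fix any history before round $s$. The left side of Eq. (4) equals $\Omega$, and its terms with $t\le s$ are already determined. Hence the sum of its terms with $t>s$ is also determined. Gifts do not depend on value reports. Truthful reporting therefore maximizes both the current utility and the expected continuation utility. □

### B.3 Feasibility and Regret

Let $\mathrm{val}(\mu)$ and $\mathrm{cost}(\mu)$ be the expected value and cost of $\mathsf{Auc}(\lambda)$ on a fresh truthful sample, for $\lambda\sim\mu$.

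**Lemma B.4** (Quality of the Learned Lottery)**.** *On $n$ truthful samples, let $\xi=n^{-1/2}+\delta_\ell$. The output $\mu$ of Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{val}(\mu)\ge V-C\xi,\qquad \mathbb E\|(\mathrm{cost}(\mu)-\rho)_+\|_1\le C\xi .$$

*Proof.* Projected gradient ascent with step $n^{-1/2}$, on a bounded domain with bounded gradients, has regret $\mathcal O(\sqrt n)$ (Zinkevich, 2003). Including the rounding error,
$$\frac2{\underline\rho}\Big\|\Big(\sum_jz_j\Big)_+\Big\|_1=\max_{\lambda\in\Lambda}\sum_j\lambda^\top z_j\le\sum_j\tilde\lambda_j^\top z_j+Cn\xi .$$
Sample $j$ is independent of $\tilde\lambda_j$, so $\mathbb E[\mathrm{val}(\tilde\lambda_j)-\tilde\lambda_j^\top z_j]=\mathbb ED(\tilde\lambda_j)\ge V$. Also, $\sum_jz_j-n(\mathrm{cost}(\mu)-\rho)$ is a sum of martingale differences, with expected $\ell_1$-norm at most $d\sqrt n$.

Put $X=\mathbb E\|(\mathrm{cost}(\mu)-\rho)_+\|_1/\underline\rho$. These facts give $\mathbb E\,\mathrm{val}(\mu)\ge V+2X-C\xi$. On the other hand, $\mathrm{val}(\mu)\le V+(\mathrm{cost}(\mu)-\rho)^\top\lambda^*$, so $\mathbb E\,\mathrm{val}(\mu)\le V+X$. Both claims follow. □

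*Proof of Theorem 3.1.* Only feasibility and regret remain.

**Feasibility.** Let $\ell$ be the last epoch with $\mu_\ell\ne0$. After its check, allocations occur only in $\mathcal E_{\ell-1}\cup\mathcal E_\ell$ and in windows. The check leaves enough budget for all of these. If there is no such epoch, at most $W\le\underline\rho T$ allocations occur.

**Regret without checks.** Consider a coupled run in which every check is treated as passed. Only $\mathcal O(H)$ rounds are not standard. By Lemma B.4 and Eq. (3), the expected welfare from standard rounds is at least $TV-\mathcal O(\sqrt T+H)$. In this run, define
$$Y=\sum_\ell\Big\|\Big(\sum_{t\in\mathcal S_\ell}(c_{t,i_t}-\rho)\Big)_+\Big\|_1 .$$
Given $\mu_\ell$, the costs in $\mathcal S_\ell$ are independent. Hence $\mathbb EY\le C\sum_\ell(\sqrt{n_\ell}+n_\ell\delta_\ell)=\mathcal O(\sqrt T+H)$.

**Effect of the checks.** Suppose that the first failed check is for epoch $\ell$, and that $J$ rounds remain at that time. The two runs agree until then, so every coordinate of the unspent budget is at least $\underline\rho J-Y-W$. Failure implies
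$$\underline\rho J-Y-W<n_{\ell-1}+n_\ell+W\le3C_0H+\underline\rho J/2+W .$$
Thus $J=\mathcal O(Y+H)$. The checks reduce welfare by at most $J$, which proves the regret bound. □

### B.4 Proof of Corollary 3.5

*(i)* Let $\eta=T^{-2}$. After the reports in each round, with probability $\eta$, replace the planned outcome by a random-price test and end the game. The test draws a uniform agent and a uniform price in $[0,1]$, and sells if that agent's report is at least the price. Set $\hat\gamma_i=(1-\eta)\gamma_i$, and increase $W$ by one. Feasibility is preserved, and termination adds at most $\eta T^2=1$ to the regret.

We argue backward over rounds. Suppose that everyone is truthful after round $s$, at all histories. The effective discount factor is $\hat\gamma_i$. By Eq. (4), for each $\mathcal P$, continuation utilities do not depend on the reports in round $s$. Truthfulness is weakly dominant for the planned outcome, and the test makes a report $u\ne v$ lose $\eta(u-v)^2/(2K)$. So the truthful report is the unique best response under any beliefs.

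*(ii)* Use the calendar for $H=\lceil\sqrt T\rceil$, and allow any declaration in $(0,1]$. Set $\mu_\ell=0$ whenever some $\beta_{\ell,i}$ exceeds $1/|\Lambda_\ell|$. Replace the gifts by charges $T^3\hat\gamma_i^2$, $-2T^3\hat\gamma_i$, and $T^3$ in rounds 1, 2, and 3. Their discounted sum is $T^3(\gamma_i-\hat\gamma_i)^2$.

For the epochs not excluded, the polynomials $r_{\ell,i}$ have coefficients in $[-1,1]$ and disjoint supports. By Eq. (2) and Taylor's theorem, their absolute values at $\gamma_i$ sum to at most $T^3(\gamma_i-\hat\gamma_i)^2$. The proof of Lemma B.3 therefore applies.

Let $H^*=\max_iH(\gamma_i)$, which we may assume is less than $T$. The computation in Lemma B.1 gives $\beta_{\ell,i}\le3T^2e^{-(n_\ell/2-2KH)/H^*}$. Only epochs of length $\mathcal O(H+H^*\log T)$ are therefore excluded. Their total length is of the same order, and excluding them only reduces spending in standard rounds. The regret bound follows as before.

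*(iii)* With lazy reserves $\lambda\in[0,1]^K$, the highest bidder $i$ wins if their bid is at least $\lambda_i$, and pays the larger of $\lambda_i$ and the second bid. Use these auctions in place of $\mathsf{Auc}(\lambda)$, and drop the budget check. Lemmas B.1–B.3 use only one-round truthfulness, the bound $0\le U\le\bar v$, and a grid size polynomial in $n_\ell/H$. All three still hold.

Let $\mu_\ell$ be the point mass on the grid vector with the highest empirical revenue in $\mathcal E_{\ell-2}$. Rounding reserves down loses at most $\delta_\ell$ per round. By Hoeffding's inequality and a union bound, the expected loss per standard round is $\mathcal O(\sqrt{\log T/n_\ell}+\delta_\ell)$. Summing with Eq. (3) completes the proof. □

## C Lower Bounds: Proofs of Theorem 3.2 and Proposition 3.4

Put $w_t=\gamma^{t-1}$ and $h=\sum_tw_t\ge H(\gamma)/2$. If $R>h/1024$, Theorem 3.2 holds. Assume instead that $\sqrt T\le R\le h/1024$, and set
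$$m=256R/h\le1/4 .$$
Let $F_p$ put mass $p$ at $1$, mass $m$ uniformly on $[0,1]$, and the remaining mass at $0$. Define
$$p_-=\frac12-m,\qquad p_+=\frac12-m\,\frac{\mathbb E[c(1-c)]}{\mathbb E[c]} .$$
Then $7m/8\le p_+-p_-\le m$. For $p\in[p_-,p_+]$, both atoms of $F_p$ have mass at least $1/4$.

The agent always declares $\gamma$ truthfully. Let $x_t(u_1,\dots,u_t)$ be the probability of allocation in round $t$, averaged over the costs and the mechanism's randomness. Our deviations depend on neither of these, so the averaging is valid for them too. Define
$$a_t=\int_0^1x_t(u_1,\dots,u_{t-1},u)\,du,\qquad A(p)=\sum_tw_t\,\mathbb E_p[a_t],$$
where $\mathbb E_p$ refers to i.i.d. reports from $F_p$.

### C.1 Low Regret Forces Sensitivity

**Lemma C.1.** *If $\mathfrak R_T+\mathfrak B_T\le R$ under both $F_{p_-}$ and $F_{p_+}$, then $A(p_-)-A(p_+)\ge5h/8$.*

*Proof.* Under $F_{p_-}$, take $\lambda=0$ and the rule "allocate if $v>0$". Under $F_{p_+}$, take $\lambda=1$ and the rule "allocate if $v\ge c$". Each rule has expected cost exactly $\rho$, and expected value $D(\lambda)$.

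Over $T$ rounds, the rule's expected overspending is at most $\sqrt T/4$. Each cost is at least $7/8$, so dropping allocations in hindsight gives
$$\mathbb E\,\mathrm{OPT}\ge TD(\lambda)-\tfrac27\sqrt T-1\ge TD(\lambda)-\sqrt T .$$
Consequently,
$$\sum_t\mathbb E\big[(v_t-\lambda c_t)_+-(v_t-\lambda c_t)\mathbb 1[i_t=1]\big]\le\mathfrak R_T+\lambda\mathfrak B_T+\sqrt T\le2R .$$

The integrand is nonnegative, so we may keep only the uniform part of $F_p$. Given the earlier values, the round-$t$ contribution under $F_{p_-}$ is at least $m\int_0^1v(1-x_t)\,dv\ge\frac m2(1-a_t)^2$. Under $F_{p_+}$ it is at least $m\int_0^{7/8}(\frac78-v)x_t\,dv\ge\frac m2(a_t-\frac78{}'{}\!\!\!)$, where the last expression stands for $\frac m2\big((a_t-\frac18)_+\big)^2$, since $\int_0^{7/8}x_t\,dv\ge a_t-\frac18$. Therefore
$$\sum_t\mathbb E_{p_-}(1-a_t)^2\le\frac h{64},\qquad \sum_t\mathbb E_{p_+}\big((a_t-\tfrac18)_+\big)^2\le\frac h{64}.$$
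Since $\sum_tw_t^2\le h$, Cauchy–Schwarz gives $A(p_-)\ge7h/8$ and $A(p_+)\le h/4$. □

### C.2 Sensitivity Permits Manipulation

Let $\phi$ be projection onto $[0,1]$. The quantile function of $F_p$ is $\chi_p(q)=\phi((q+p+m-1)/m)$.

**Lemma C.2** (Gain from a Quantile Shift)**.** *For $p,\pi\in[p_-,p_+]$ and any measurable $x:[0,1]\to[0,1]$,*
$$\int_0^1\big(\chi_p(q)-\chi_\pi(q)\big)\,x(\chi_\pi(q))\,dq\ \ge\ (p-\pi)\int_0^1x(u)\,du-\frac{(p-\pi)^2}m .$$

*Proof.* Substitute $s=(q+\pi+m-1)/m$, and put $\delta=(p-\pi)/m\in[-1,1]$. The left side becomes $m\int(\phi(s+\delta)-\phi(s))\,x(\phi(s))\,ds$, over an interval containing $[0,1]$. The function $\phi(s+\delta)-\phi(s)$ differs from $\delta\mathbb 1_{[0,1]}(s)$ by two triangles of total area $\delta^2$. □

*Proof of Theorem 3.2.* Let $N=\lceil16m\sqrt h\rceil$ and $\sigma=(p_+-p_-)/N$. Put $p_k=p_-+k\sigma$ for $0\le k\le N$. Let $\kappa$ be the random walk on $\{0,\dots,N\}$ that moves to each neighbor with probability $1/2$, and holds at an endpoint with probability $1/2$. The matrix $\kappa$ is doubly stochastic.

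**Step 1: Define the deviation.** Suppose that the true distribution is $F_{p_k}$. Consider an auxiliary experiment in which $j\sim\kappa(k,\cdot)$ and the reports are i.i.d. from $F_{p_j}$. Let $\pi_t$ be the posterior mean of $p_j$ given $u_1,\dots,u_{t-1}$. Since $F_p$ is affine in $p$, the next report in this experiment has conditional law $F_{\pi_t}$.

In the actual game, the agent randomizes at atoms to write $v_t=\chi_{p_k}(q_t)$, with the $q_t$ independent and uniform. The agent then reports
$$u_t=\chi_{\pi_t}(q_t).$$
The whole report sequence has the same law as in the auxiliary experiment.

**Step 2: Cancel the payments.** Let $U_k$ be the truthful utility under $F_{p_k}$. The utility of the deviation is
$$\sum_j\kappa(k,j)U_j+\mathbb E\sum_tw_t(v_t-u_t)x_t ,$$
and this is at most $U_k+\epsilon$. When we sum over $k$, all the $U$ terms cancel.

Apply Lemma C.2 conditionally on the earlier reports. Since $a_t$ is a function of those reports,
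$$\mathbb E[(p_k-\pi_t)a_t]=\sum_j\kappa(k,j)(p_k-p_j)\,\mathbb E_{p_j}[a_t].$$
The coefficient $\sum_k\kappa(k,j)(p_k-p_j)$ equals $\sigma/2$ for $j=0$, equals $-\sigma/2$ for $j=N$, and vanishes otherwise. Hence
$$(N+1)\epsilon\ \ge\ \frac\sigma2\big(A(p_-)-A(p_+)\big)-\frac1m\sum_k\sum_tw_t\,\mathbb E^{(k)}(\pi_t-p_k)^2, \tag{5}$$
where $\mathbb E^{(k)}$ refers to the deviation of type $k$.

**Step 3: Bound the cost of lying.** For $k\in\{0,N\}$ we have $|\pi_t-p_k|\le\sigma$. For interior $k$, let $P_\pm$ be the densities of $t-1$ samples from $F_{p_k\pm\sigma}$ with respect to a common measure. Then $\pi_t-p_k=\sigma(P_+-P_-)/(P_++P_-)$, so
$$\mathbb E^{(k)}(\pi_t-p_k)^2=\sigma^2\!\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sigma^2\!\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le8\sigma^4(t-1).$$
The last step uses subadditivity of squared Hellinger distance over products. For one sample, the two laws differ by $2\sigma$ at each of two atoms of mass at least $1/4$, so the integral is at most $8\sigma^2$.

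**Step 4: Combine the bounds.** Comparing coefficients of powers of $\gamma$ shows that $\sum_t(t-1)w_t\le h^2$. Also $N\sigma\le m$, $\sigma^2h\le1/256$, and $m\sqrt h\ge256$. By Eq. (5) and Lemma C.1,
$$(N+1)\epsilon\ge\sigma h\Big(\frac5{16}-8\sigma^2h-\frac2N\Big)\ge\frac{\sigma h}4 .$$
Finally, $\sigma\ge7m/(8N)$ and $N+1\le17m\sqrt h$. Thus
$$\epsilon\ge\frac7{32\cdot289\,m}\ge\frac h{4\cdot10^5R}\ge\frac{H(\gamma)}{10^6R}. \qquad\square$$

### C.3 Proof of Proposition 3.4

Take $m=1/4$. We first show that $0$-truthfulness at $\gamma$ forces $A(p)$ to be constant on $(0,3/4)$. This is a necessary counterpart of the conservation in Eq. (4).

Let $U(p^1,\dots,p^T)$ be the truthful utility when the values $v_t\sim F_{p^t}$ are independent. It is affine in each argument. Fix $p$ and $t$. Let $G(v)$ be the truthful utility under $F_p$, conditional on the earlier values and on $v_t=v$.

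The agent could draw an independent $u\sim F_p$ and report it whenever this is profitable. So for almost every history and almost every pair $(u,v)$,
$$G(v)\ge G(u)+w_t(v-u)\,x_t(v_1,\dots,v_{t-1},u).$$
Summing this inequality in both directions along fine generic partitions of $[0,1]$ gives the envelope formula $G(1)-G(0)=w_ta_t$. The endpoints can be used because they are atoms.

All the $F_p$ have the same null sets. Therefore, for any $q\in(0,3/4)$,
$$\partial_tU(q,\dots,q,\,\cdot\,,p,\dots,p)=w_t\,\mathbb E_q[a_t].$$
Differentiating in $p$ and in $q$, at $q=p$, gives
$$\sum_{s>t}\partial_s\partial_tU=0,\qquad \sum_{s<t}\partial_s\partial_tU=w_t\frac{d}{dp}\mathbb E_p[a_t].$$
The two left sides have the same sum over $t$. Hence $A'(p)=0$.

If the mechanism uses only value reports, then $a_t$ does not depend on $\gamma$. The polynomial $\sum_t\gamma^{t-1}(\mathbb E_{p_-}[a_t]-\mathbb E_{p_+}[a_t])$ vanishes on an interval, so it also vanishes at $\gamma=1$. Lemma C.1 does not use incentives. Applied with $\gamma=1$ and $R=T/1024$, it shows that $\mathfrak R_T+\mathfrak B_T\le T/1024$ cannot hold under both distributions. □

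## D Approximate Truthfulness: Proof of Theorem 3.3

When $\epsilon<C_2(1+\ln T)$, the theorem follows from Theorem 3.1. We analyze Algorithm 3 in the remaining case.

**Lemma D.1** (Bounded Queues)**.** *Let $Q_0=0$ and $Q_t=(Q_{t-1}+c_t-\varrho)_+$, with $c_t\in[0,1]^d$ and $\rho/2\le\varrho\le\rho$. If $Q_{t-1}^\top c_t\le M$ for all $t$, then*
$$\sum_{s\le t}(c_s-\varrho)\le Q_t,\qquad \|Q_t\|_2\le\frac{2M+2d}{\underline\rho},\qquad \sum_{s\le t}Q_{s-1}^\top(c_s-\varrho)\ge-\frac{dt}2 .$$

*Proof.* The first claim is immediate. The third follows by summing
$$\|Q_t\|_2^2-\|Q_{t-1}\|_2^2\le2Q_{t-1}^\top(c_t-\varrho)+d .$$
The right side is at most $2M+d-\underline\rho\|Q_{t-1}\|_2$. So the norm can grow only when it is below $(2M+d)/\underline\rho$, and it grows by at most $\sqrt d$ in one step. □

**Step 1: Feasibility.** In Phase I, the null option ensures $\lambda_t^\top c_{t,i_t}\le1$. Lemma D.1 applies with $M=\tau n\ge d$, and gives $\|Q_n\|_2\le4\tau n/\underline\rho=\zeta\underline\rho n$. Phase I therefore spends at most $n\rho$. Phase II is feasible by construction.

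**Step 2: Incentives in Phase I.** The update can be written as
$$\lambda_{t+1}=\big(\lambda_t-\nabla g_t(\lambda_t)/(\tau t)\big)_+ .$$
Since $\tau\lambda_t\in[0,1]^d$, we have $\|\nabla g_t(\lambda_t)\|_2^2\le4d$. For $\lambda\ge0$, put $\Phi_t(\lambda)=\frac{\tau t}2\|\lambda_{t+1}-\lambda\|_2^2$. Strong convexity and nonexpansiveness of projection give the standard inequality (Hazan et al., 2007)
$$g_t(\lambda_t)-g_t(\lambda)\le\Phi_{t-1}(\lambda)-\Phi_t(\lambda)+\frac{2d}{\tau t}. \tag{6}$$
Our choice of $\tau$ gives $\sum_{t\le n}2d/(\tau t)\le\epsilon/2$.

Let $\lambda^\circ\ge0$ minimize
$$D_\tau(\lambda)=\mathbb E\max_i(v_i-\lambda^\top c_i)+\lambda^\top\rho'+\tfrac\tau2\|\lambda\|_2^2 ,$$
and call the minimum $V_\tau$. Write $\Phi_t=\Phi_t(\lambda^\circ)$.

When the others are truthful, agent $i$'s utility in round $t$ is $\mathcal L_t-f_t^{-i}$, where $\mathcal L_t=v_{t,i_t}+g_t(\lambda_t)$. The agent cannot affect $f_t^{-i}$. Truthful play gives $\mathbb E\mathcal L_t=\mathbb ED_\tau(\lambda_t)\ge V_\tau$. For any strategy, Eq. (6) gives
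$$\mathbb E\mathcal L_t\le V_\tau+\mathbb E[\Phi_{t-1}-\Phi_t]+\frac{2d}{\tau t}.$$
If play is truthful before round $s\le n$, these two bounds imply $\mathbb E\Phi_{s-1}\le\sum_{t<s}2d/(\tau t)$. Hence any deviation from round $s$ onward satisfies
$$\sum_{t=s}^{k}(\mathbb E\mathcal L_t-V_\tau)\le\epsilon/2\qquad\text{for all }s\le k\le n .$$
The sum with weights $\gamma_i^{t-s}$ is a convex combination of these partial sums. So the gain in Phase I is at most $\epsilon/2$.

**Step 3: Welfare in Phase I.** Eq. (6) with $\lambda=0$ gives $\sum_tg_t(\lambda_t)\le\epsilon/2$. Also $D_\tau\ge(1-\zeta)D$. The expected truthful welfare in Phase I is therefore at least
$$nV_\tau-\epsilon/2\ge nV-\zeta n-\epsilon/2 .$$

**Step 4: Welfare in Phase II.** Suppose that Phase II has $k\ge1$ rounds. Apply Lemma D.1 to the simulation, with $M=\sqrt T$. Its first $k$ rounds cost at most $k\rho+\mathcal O(\sqrt T)$ in each coordinate. Under truthful play, their expected value is
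$$\sum_{t\le k}\mathbb E\big[D(\lambda'_t)+(c'_t-\rho)^\top\lambda'_t\big]\ge kV-d\sqrt T/2 .$$

The price $\lambda'_t$ is independent of the samples in rounds $t$ and $t+n$. Ignoring cancellations, the real auctions therefore have the same expected value as the simulated ones. By Azuma's inequality, with probability at least $1-T^{-2}$, both total costs are within $\mathcal O(\sqrt{T\ln T})$ of $\sum_{t\le k}\mathrm{cost}(\lambda'_t)$. For large $C_3$, no cancellation occurs on this event.

Including Phase I and the idle rounds, we obtain
$$\mathfrak R_T\le\zeta n+\frac\epsilon2+\mathcal O(\sqrt{T\ln T})=\mathcal O\Big(\frac{H\ln^2T}\epsilon+\sqrt{T\ln T}\Big).$$
The same bound holds if Phase II is empty. Undoing the normalization $H\ge\sqrt T\ge\epsilon$ gives the regret stated in Theorem 3.3.

**Step 5: Incentives in Phase II.** If Phase II is nonempty, then $n\ge2H\ln T$ and $\gamma_i\le1-1/H$. A deviation starting in round $s$ does not change the Phase II prices before round $s+n$. At unchanged prices, its utility in a round is at most $(v_i-\theta_i)_+$. Truthful play earns this amount unless a cancellation occurs, so these rounds contribute at most $T\cdot T^{-2}$ to the gain.

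The later rounds contribute at most $H\gamma_i^n\le1/T$. Together with Step 2, the total gain is at most $\epsilon/2+2/T\le\epsilon$. □
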